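# An accelerated LQP-SQP alternating direction method with optimal dependence on the asymmetry of the mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on $S=\{x\ge0: A^\top x\le b\}$ with a mapping $f$ that is monotone and $L$-Lipschitz on the nonnegative orthant. For this class, the LQP-SQP method of Alhomaidan, Bnouhachem and Latif has the ergodic rate $O((L+\|A\|)/t)$. We give an interior prediction-correction method, built from the same scalar equations, whose rate after an initial phase is
$$O\Big(\frac{L}{t^2}+\frac{\sqrt{L\delta}+\|A\|}{t}\Big).$$
Here $t$ counts all inner steps, and $\delta\le L$ bounds the skew-symmetric part of the Jacobian of $f$. The method uses $\|A\|$, but it needs neither $L$, nor $\delta$, nor a splitting of $f$. If a solution exists, the iterates converge, and a variant that is given $L$ attains the same rate for the KKT residual. In high dimension, no deterministic method that accesses $f$ through its values can improve the terms $L/t^2+\sqrt{L\delta}/t$ by more than a constant factor.

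**Keywords:** Variational inequality, logarithmic-quadratic proximal method, square quadratic proximal method, prediction-correction, acceleration, lower complexity bound.

**MSC:** 90C33, 65K15, 90C60.

## 1. Introduction

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants, and $\|\cdot\|$ for the Euclidean and spectral norms. Given $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$ and $f:\mathbb R^n_+\to\mathbb R^n$, we study the variational inequality of $f$ on $S=\{x\in\mathbb R^n_+:A^\top x\le b\}$. Its primal-dual form is
$$(VI(\Omega,F))\qquad\text{find }u^*\in\Omega\text{ such that }(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\tag{1.1}$$
where $\Omega=\mathbb R^n_+\times\mathbb R^m_+$, $u=(x,y)$ and
$$F(u)=g(u)+Ku,\qquad g(u)=\begin{pmatrix}f(x)\\ b\end{pmatrix},\qquad K=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.\tag{1.2}$$

The logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle and Ben-Tiba [3] turns proximal subproblems on an orthant into equations with positive solutions. He, Xu and Yuan [11] based a prediction-correction method on it, and Tao and Yuan [20] proved an $O(1/t)$ rate for an LQP alternating direction method (ADM). Alhomaidan, Bnouhachem and Latif [1] paired an LQP term for $x$ with a square quadratic proximal (SQP) term for $y$. When $f$ is $L$-Lipschitz and the weight of the $y$-block is fixed, their explicit predictor admits step sizes of order $1/(L+\|A\|)$. Their Theorem 5.3 then gives a weighted average $\bar u_t$ with
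$$(\bar u_t-u)^\top F(u)\le O\Big(\frac{L+\|A\|}{t}\Big)\|u-u^0\|^2\qquad\forall u\in\Omega.\tag{1.3}$$

This is also the rate of the prox-method [14] and of the hybrid proximal extragradient method [13, 19]. Anchored methods attain the same order for the residual [5, 23]. Recent parameter-free methods give an $o(1/\sqrt t)$ last-iterate rate [18], or $O(1/\epsilon)$ operator evaluations under functional constraints [22].

The order of (1.3) is optimal in terms of $L$ and $\|A\|$ alone [15, 17]. However, the hard examples have skew-symmetric Jacobians. In a traffic model where the cost of a link depends steeply on its own flow and weakly on other flows, the Jacobian is nearly symmetric. We therefore introduce the *asymmetry*
$$\delta=\operatorname*{ess\,sup}_{x\in\mathbb R^n_{++}}\tfrac12\|\nabla f(x)-\nabla f(x)^\top\|.\tag{1.4}$$
By Rademacher's theorem it is defined for every $L$-Lipschitz mapping, and $0\le\delta\le L$.

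Small asymmetry is known to help when further structure is available.

- If $f=\nabla\phi+H$, with $\phi$ smooth and convex, $H$ monotone and $M$-Lipschitz, and the two parts can be evaluated *separately*, Chen, Lan and Ouyang [7] obtain the rate $O(L/t^2+M/t)$.
- If $f$ comes from a convex-concave function with known blocks and coupling constant $L_{xy}$, Wang and Li [21] obtain the complexity $\sqrt{L/\epsilon}+\sqrt{LL_{xy}}/\epsilon$, up to logarithms. See also He and Monteiro [10]. This is the closest earlier result we know.
- For affine unconstrained problems, and locally for nonlinear ones, acceleration can be derived from the location of the spectrum [4].

We assume none of this structure. Our main result, Theorem 5.2, replaces the factor $(L+\|A\|)/t$ in (1.3), for all $t$ beyond a stated threshold, by
$$\varepsilon_t=\frac{L}{t^2}+\frac{\sqrt{L\delta}+\|A\|}{t}.\tag{1.5}$$
Since $\delta\le L$, this is never of larger order than (1.3). It is of smaller order when $\delta$ and $\|A\|$ are small compared with $L$. Theorem 5.4 gives the same rate for the residual, and Theorem 6.1 gives a matching lower bound for the terms involving $f$. To our knowledge, these bounds are new for general monotone mappings.

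The components of the method have precedents. The outer loop is of proximal extragradient type [19], with an acceptance test in the style of [14] and an accelerated inner solver as in [10]. The inner recursion adapts the accelerated primal-dual scheme of [6]. Repeated regularization is taken from [2, 8, 12]. The additional idea is to analyze acceleration without an objective function. We use the line integral of the mapping from the solution of the subproblem, and control its dependence on the path by $\delta$.

**Assumption A.**

- **A1.** $f$ is monotone on $\mathbb R^n_+$.
- **A2.** $f$ is $L$-Lipschitz on $\mathbb R^n_+$.
- **A3.** The solution set $\Omega^*$ of (1.1) is nonempty.

A1 and A2 are in force throughout, and A3 is needed only in Theorems 4.2 and 5.4. In [1], $f$ is only continuous, but the step sizes are assumed to be bounded away from zero; A2 is the usual sufficient condition for that.

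In Sections 2–5 we use only that $g$ is monotone and $L$-Lipschitz on $\Omega$, with asymmetry $\delta$. The results therefore hold for every such $g$. The constants $C,C_1,C_2,\dots$, and those hidden in $O(\cdot)$, depend only on the parameter $\mu$ below.

## 2. Accelerated LQP-SQP ADM

Fix $\mu\in(0,1)$ and put $\omega=1-\mu$. For $v\in\operatorname{int}\Omega$ and $q\in\mathbb R^{n+m}$, let $u=\mathcal P(v,q)$ be the positive solution of
$$\begin{cases}q_j+u_j-v_j+\mu\,(v_j-v_j^2/u_j)=0,& j\le n\quad\text{(LQP)},\\[2pt] q_j+u_j-v_j+2\mu\,(v_j-v_j^{3/2}/\sqrt{u_j})=0,& j>n\quad\text{(SQP)}.\end{cases}\tag{2.1}$$
These are the equations of [1] with block weight $\nu=2$. Each left-hand side increases from $-\infty$ to $+\infty$ on $u_j>0$, so $\mathcal P$ is well defined.

For $\sigma>0$ and $p\in\mathbb R^{n+m}$, set
$$T_{\sigma,p}(u)=F(u)+\sigma(u-p).$$
This mapping is continuous and strongly monotone, so $VI(\Omega,T_{\sigma,p})$ has a unique solution [9]. We denote it by $u(\sigma,p)$.

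The method keeps an estimate $\Lambda$ of $L$. We call a pair $(u,v)$ a *violation* if $\|g(u)-g(v)\|>\Lambda\|u-v\|$. Superscripts $x$ and $y$ denote the two blocks of a vector.

**Procedure 2.1 (the sweep $\mathcal C(\sigma,p,v)$).** Put $h(u)=g(u)+\sigma(u-p)$ and
$$\Theta=\frac{48}{\sigma},\qquad N=\Big\lceil4\sqrt{\frac{\Theta(\Lambda+\sigma)}{\omega}}+\frac{8\Theta\|A\|}{\omega}\Big\rceil,\qquad\gamma_i=\frac{2\Theta\, i}{N(N+1)},\qquad\alpha_i=\frac2{i+1}.$$
Start from $z_0=v_0=v_{-1}=v$. For $i=1,\dots,N$, compute
$$\hat z_i=(1-\alpha_i)z_{i-1}+\alpha_iv_{i-1},\qquad v_i=\mathcal P(v_{i-1},q_i),\qquad z_i=(1-\alpha_i)z_{i-1}+\alpha_iv_i,$$
where
$$\begin{aligned}q_i^y&=\gamma_i\big(h^y(\hat z_i)-A^\top v^x_{i-1}\big)-\gamma_{i-1}A^\top(v^x_{i-1}-v^x_{i-2}),\\ q_i^x&=\gamma_i\big(h^x(\hat z_i)+Av_i^y\big).\end{aligned}\tag{2.2}$$
The block $v_i^y$ is computed first, and then $v_i^x$. Record whether $(z_i,\hat z_i)$ is a violation. Return $z_N$.

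**Procedure 2.2 (prediction from $u$ with step size $\beta$).**

1. Set $\sigma=1/\beta$ and $p=v=u$. Perform $v:=\mathcal C(\sigma,p,v)$ four times.
2. While $\sigma<\Lambda+\|A\|$, set $p:=(p+v)/2$, then $\sigma:=2\sigma$, then $v:=\mathcal C(\sigma,p,v)$.
3. Return $\tilde u=\mathcal P\big(v,T_{\sigma,p}(v)/(4\sigma)\big)$. Record whether $(\tilde u,v)$ is a violation.

**Algorithm 2.3.**

*Step 0 (initialization).* Choose $u^0\in\operatorname{int}\Omega$ and $\Lambda_0>0$. Set $k=0$, $\Lambda=\Lambda_0$ and $\beta=1/\Lambda_0$.

*Step 1 (prediction).* Compute $\tilde u$ from $u^k$ by Procedure 2.2.

*Step 2 (correction).* Compute $u^+=\mathcal P(u^k,\omega\beta F(\tilde u))$.

*Step 3 (acceptance).* If
$$\beta(\tilde u-u^+)^\top F(\tilde u)\le\tfrac12\|u^k-u^+\|^2-\tfrac14\|u^k-\tilde u\|^2-\tfrac14\|\tilde u-u^+\|^2,\tag{2.3}$$
set $\tilde u^k=\tilde u$, $u^{k+1}=u^+$ and $\beta_k=\beta$. Then double $\beta$, increase $k$ by one and go to Step 1.

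*Step 4 (rejection).* Otherwise halve $\beta$. If a violation was recorded in the last execution of Step 1, or if now $\beta\Lambda<1$, double $\Lambda$. Go to Step 1.

**Remark 2.4.** One execution of Steps 1 and 2 is a *trial*, and one evaluation of $\mathcal P$ is an *elementary step*. An elementary step needs at most two values of $f$, a fixed number of products with $A$ and $A^\top$, and the roots of $n+m$ scalar quadratic or cubic equations. Its cost is thus comparable to that of one iteration in [1]. We count all elementary steps, including those of rejected trials. All points at which $f$ is evaluated are positive.

Since $L$ may be any Lipschitz constant of $g$, we assume from now on that $L\ge\Lambda_0$.

The next lemma is [1, Lemma 2.4], whose LQP part goes back to [3]. We include a short proof.

**Lemma 2.5.** *If $u=\mathcal P(v,q)$, then for all $w\in\Omega$,*
$$(u-w)^\top q\le(1+\mu)(u-w)^\top(v-u)+\mu\|u-v\|^2.\tag{2.4}$$
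*Equivalently,*
$$(u-w)^\top q\le\frac{1+\mu}2\big(\|v-w\|^2-\|u-w\|^2\big)-\frac\omega2\|u-v\|^2.\tag{2.5}$$

*Proof.* Each equation in (2.1) has the form $q_j+u_j-v_j+\mu v_j\chi(u_j/v_j)=0$, with $\chi(s)=1-1/s$ or $\chi(s)=2(1-s^{-1/2})$. In both cases $1-1/s\le\chi(s)\le s-1$. As $w_j\ge0$ and $u_j>0$,
$$(w_j-u_j)v_j\chi(u_j/v_j)\le w_j(u_j-v_j)-v_j(u_j-v_j).$$
Hence $(u-w)^\top q\le(w-u)^\top(u-v)+\mu(w-v)^\top(u-v)$, which is (2.4). Expanding the squares gives (2.5). □

## 3. Basic results

For $h=g+\sigma(\cdot-p)$ and $u,v\in\Omega$, define
$$I(u,v)=\int_0^1(v-u)^\top h(u+s(v-u))\,ds=-I(v,u).$$
If $h$ were a gradient, $I$ would be a difference of function values. The following lemma gives what remains true in general.

**Lemma 3.1.** *For all $u,v,w\in\Omega$,*
$$(v-u)^\top h(u)+\frac\sigma2\|v-u\|^2\le I(u,v)\le(v-u)^\top h(v),\tag{3.1}$$
$$|I(u,v)+I(v,w)+I(w,u)|\le\delta\|v-u\|\,\|w-u\|.\tag{3.2}$$

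*Proof.* Integrating the strong monotonicity inequality along the segment gives (3.1).

Suppose first that $h$ is $C^1$, with Jacobian $J$. By Green's formula, the sum in (3.2) equals
$$\iint_{s,\tau\ge0,\ s+\tau\le1}(w-u)^\top(J-J^\top)(v-u)\,ds\,d\tau,$$
where $J$ is evaluated at $u+s(v-u)+\tau(w-u)$. Since $\|J-J^\top\|\le2\delta$ and the domain has area $1/2$, (3.2) follows.

In general, apply this to $h_\epsilon(u)=\int h(u+\epsilon z)\kappa(z)\,dz$, where $\kappa$ is a smooth probability density with compact support in $\operatorname{int}\Omega$. These mappings are smooth, have asymmetry at most $\delta$, and converge uniformly to $h$ as $\epsilon\downarrow0$. □

Put $c_0=1/1536$. We now show that the sweep contracts whenever the regularization dominates the asymmetry.

**Lemma 3.2.** *If $\delta\le c_0\sigma$ and Procedure 2.1 records no violation, then*
$$\|\mathcal C(\sigma,p,v)-u(\sigma,p)\|\le\tfrac14\|v-u(\sigma,p)\|.\tag{3.3}$$

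*Proof.* Write $u_*=u(\sigma,p)$, $\Delta_i=v_i-v_{i-1}$, $\Gamma_i=\gamma_1+\dots+\gamma_i$ and $R=\max_{0\le i\le N}\|v_i-u_*\|$. Then $\Gamma_0=0$, $\Gamma_N=\Theta$ and $\alpha_i=\gamma_i/\Gamma_i$. The choice of $N$ gives
$$\Gamma_i\alpha_i^2(\Lambda+\sigma)\le\frac{4\Theta(\Lambda+\sigma)}{N^2}\le\frac\omega4,\qquad\gamma_i\|A\|\le\frac\omega4.\tag{3.4}$$
The points $z_i$ and $\hat z_i$ are convex combinations of the $v_j$, so they lie within distance $R$ of $u_*$. Moreover,
$$\Gamma_i(z_i-\hat z_i)=\gamma_i\Delta_i,\qquad\Gamma_{i-1}(z_{i-1}-\hat z_i)=\gamma_i(\hat z_i-v_{i-1}),\tag{3.5}$$
and both vectors have norm at most $2\gamma_iR$.

Apply (3.2) to the triangles $(\hat z_i,z_i,u_*)$ and $(\hat z_i,z_{i-1},u_*)$. This gives
$$\Gamma_iI(u_*,z_i)-\Gamma_{i-1}I(u_*,z_{i-1})\le\gamma_iI(u_*,\hat z_i)+\Gamma_iI(\hat z_i,z_i)-\Gamma_{i-1}I(\hat z_i,z_{i-1})+4\delta\gamma_iR^2.$$
By (3.1) and the absence of violations,
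$$\begin{aligned}I(u_*,\hat z_i)&\le(\hat z_i-u_*)^\top h(\hat z_i),\\ I(\hat z_i,z_{i-1})&\ge(z_{i-1}-\hat z_i)^\top h(\hat z_i),\\ I(\hat z_i,z_i)&\le(z_i-\hat z_i)^\top h(\hat z_i)+(\Lambda+\sigma)\alpha_i^2\|\Delta_i\|^2.\end{aligned}$$
Using (3.4) and (3.5), we obtain
$$\Gamma_iI(u_*,z_i)-\Gamma_{i-1}I(u_*,z_{i-1})\le\gamma_i(v_i-u_*)^\top h(\hat z_i)+\frac\omega4\|\Delta_i\|^2+4\delta\gamma_iR^2.\tag{3.6}$$

Define $\Psi(u)=I(u_*,u)+(u-u_*)^\top Ku_*$. By (3.1) and the variational inequality for $u_*$,
$$\Psi(u)\ge\frac\sigma2\|u-u_*\|^2\qquad\forall u\in\Omega.\tag{3.7}$$
Let $E(x,y)=(0,-A^\top x)$, so that $\|E\|=\|A\|$. Then (2.2) reads
$$\gamma_i\big(h(\hat z_i)+Kv_i\big)=q_i+\gamma_iE\Delta_i-\gamma_{i-1}E\Delta_{i-1}.$$
We have $\Gamma_iz_i-\Gamma_{i-1}z_{i-1}=\gamma_iv_i$. Also $(v_i-u_*)^\top Ku_*=(v_i-u_*)^\top Kv_i$, because $K$ is skew-symmetric. With $e_i=\gamma_i(v_i-u_*)^\top E\Delta_i$, inequalities (3.6) and (2.5) therefore yield
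$$\begin{aligned}\Gamma_i\Psi(z_i)-\Gamma_{i-1}\Psi(z_{i-1})\le{}&\frac{1+\mu}2\big(\|v_{i-1}-u_*\|^2-\|v_i-u_*\|^2\big)-\frac\omega4\|\Delta_i\|^2\\&+e_i-e_{i-1}-\gamma_{i-1}\Delta_i^\top E\Delta_{i-1}+4\delta\gamma_iR^2.\end{aligned}$$
By (3.4),
$$|\gamma_{i-1}\Delta_i^\top E\Delta_{i-1}|\le\frac\omega8\big(\|\Delta_i\|^2+\|\Delta_{i-1}\|^2\big),\qquad e_j\le\frac\omega8\big(\|v_j-u_*\|^2+\|\Delta_j\|^2\big).$$
Sum over $i=1,\dots,j$. Since $\Delta_0=0$ and $e_0=0$, all terms $\|\Delta_i\|^2$ cancel. As $4\delta\Theta\le1/8$, we get
$$\Gamma_j\Psi(z_j)+\tfrac38\|v_j-u_*\|^2\le\|v-u_*\|^2+\tfrac18R^2,\qquad0\le j\le N.$$
Choosing an index $j$ at which $R$ is attained gives $R^2\le4\|v-u_*\|^2$. Choosing $j=N$ and using (3.7) then gives $24\|z_N-u_*\|^2\le\frac32\|v-u_*\|^2$, which is (3.3). □

The prediction converts this bound on distances into a bound on the variational inequality itself. We use a standard fact. If $T$ is monotone, $u'$ solves $VI(\Omega,T)$, and $u''$ solves $VI(\Omega,T+\lambda(\cdot-v))$ with $\lambda>0$, then
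$$\|u''-v\|\le\|u'-v\|.\tag{3.8}$$
Indeed, adding the two variational inequalities and using monotonicity gives $(u'-u'')^\top(u''-v)\ge0$.

**Lemma 3.3.** *Suppose that every call of $\mathcal C$ in Procedure 2.2 satisfies (3.3), and that the pair in its last step is not a violation. Put $\sigma=1/\beta$ and $d=\|u-u(\sigma,u)\|/256$. Then $\|\tilde u-u(\sigma,u)\|\le6d$, and*
$$(\tilde u-w)^\top T_{\sigma,u}(\tilde u)\le\sigma\big(56d\|\tilde u-w\|+100\mu d^2\big)\qquad\forall w\in\Omega.\tag{3.9}$$

*Proof.* Let $T_s$, $\sigma_s=2^s\sigma$ and $v^s$ be the regularized mapping, its parameter and the current point after $s$ passes through the while loop, $0\le s\le\bar s$. Let $u_s$ solve $VI(\Omega,T_s)$. Then $T_0=T_{\sigma,u}$, $\|v^0-u_0\|\le d$, and
$$T_{s+1}=T_s+\sigma_s(\cdot-v^s).$$
By (3.8), $\|u_{s+1}-v^s\|\le\|u_s-v^s\|$. Induction with (3.3) gives
$$\|v^s-u_s\|\le4^{-s}d,\qquad\|v^{s+1}-v^s\|\le\tfrac54\,4^{-s}d.\tag{3.10}$$

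Write $v=v^{\bar s}$, $r=\|v-\tilde u\|$ and $\xi=(T_{\bar s}(\tilde u)-T_{\bar s}(v))/(4\sigma_{\bar s})$. Since $\sigma_{\bar s}\ge\Lambda+\|A\|$, we have $\|\xi\|\le r/2$. Thus $\pi=(1+\mu)(v-\tilde u)+\xi$ has norm at most $5r/2$. By (2.4),
$$(\tilde u-w)^\top T_{\bar s}(\tilde u)\le4\sigma_{\bar s}\big((\tilde u-w)^\top\pi+\mu r^2\big).\tag{3.11}$$
For $w=u_{\bar s}$ the left-hand side is nonnegative, by monotonicity. Since $(\tilde u-v)^\top\pi+\mu r^2\le-r^2/2$, it follows that
$$r\le5\|v-u_{\bar s}\|\le5\cdot4^{-\bar s}d.$$
For arbitrary $w$, the right-hand side of (3.11) is therefore at most $\sigma(50d\|\tilde u-w\|+100\mu d^2)$.

For $s<\bar s$, (3.10) gives $\|\tilde u-v^s\|\le(\frac54+\frac53)4^{-s}d\le3\cdot4^{-s}d$. Hence
$$\|T_{\bar s}(\tilde u)-T_0(\tilde u)\|\le\sum_{s<\bar s}\sigma_s\|\tilde u-v^s\|\le6\sigma d,$$
which proves (3.9). Finally, $\|\tilde u-v^0\|\le5d$ whether or not $\bar s=0$, so $\|\tilde u-u_0\|\le6d$. □

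**Theorem 3.4.** *A trial with $\beta\delta\le c_0$ that records no violation is accepted.*

*Proof.* Every sweep of the trial has $\sigma\ge1/\beta$, so Lemmas 3.2 and 3.3 apply with $u=u^k$. Take $w=u^+$ in (3.9). The left-hand side of (2.3) is then at most
$$\tfrac12\|u^k-u^+\|^2-\tfrac12\|u^k-\tilde u\|^2-\tfrac12\|\tilde u-u^+\|^2+56d\|\tilde u-u^+\|+100d^2.$$
The last two terms sum to at most $\frac14\|\tilde u-u^+\|^2+3236d^2$. Since $\|u^k-\tilde u\|\ge250d$, we have $3236d^2\le\frac14\|u^k-\tilde u\|^2$. This proves (2.3). □

Thus the admissible step size is governed by $1/\delta$, instead of $1/(L+\|A\|)$. We now turn to the correction.

**Theorem 3.5.** *For every accepted trial and all $w\in\Omega$,*
$$\begin{aligned}\beta_k(\tilde u^k-w)^\top F(\tilde u^k)\le{}&\frac{1+\mu}{2\omega}\big(\|u^k-w\|^2-\|u^{k+1}-w\|^2\big)\\&-\tfrac14\|u^k-\tilde u^k\|^2-\tfrac14\|\tilde u^k-u^{k+1}\|^2.\end{aligned}\tag{3.12}$$

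*Proof.* Apply (2.5) to Step 2, divide by $\omega$, and add (2.3). □

## 4. Convergence of the method

**Lemma 4.1.** *Every trial has $\beta\Lambda\ge1$ and $\Lambda\le2L/c_0$. Consequently, infinitely many trials are accepted, and $\inf_k\beta_k>0$.*

*Proof.* The product $\beta\Lambda$ is a power of two. It equals $1$ initially, and Step 4 prevents it from staying below $1$.

If $\Lambda$ is doubled after a violation, then $\Lambda<L$ before the doubling. If it is doubled without a violation, the rejected trial had $\beta\Lambda=1$, and $\beta\delta>c_0$ by Theorem 3.4. In that case $\Lambda<\delta/c_0\le L/c_0$ before the doubling. This proves the bound on $\Lambda$.

It follows that $\beta\ge c_0/(2L)$ in every trial, so an infinite run of rejections is impossible. □

**Theorem 4.2.** *Under A1–A3, the sequences $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point of $\Omega^*$.*

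*Proof.* For $w\in\Omega^*$, the left-hand side of (3.12) is nonnegative by monotonicity. Hence $\|u^k-w\|$ is nonincreasing, and both $u^k-\tilde u^k$ and $\tilde u^k-u^{k+1}$ tend to zero.

Let $u^\infty$ be a cluster point of the bounded sequence $\{u^k\}$. For each fixed $w\in\Omega$, the right-hand side of (3.12) tends to zero. Since $\inf_k\beta_k>0$, we get $(u^\infty-w)^\top F(u^\infty)\le0$, so $u^\infty\in\Omega^*$. The sequence $\|u^k-u^\infty\|$ is then nonincreasing and has a subsequence tending to zero, which completes the proof. □

## 5. Convergence rate

**Lemma 5.1.** *A trial takes at most $C_1(\sqrt{\beta\Lambda}+\beta\|A\|)$ elementary steps.*

*Proof.* Since $1/\beta\le\Lambda$, every parameter $\sigma$ used in the trial satisfies $\sigma\le2(\Lambda+\|A\|)$. Hence $\sqrt{\Lambda/\sigma}+\|A\|/\sigma\ge1/4$, and the corresponding sweep has $N=O(\sqrt{\Lambda/\sigma}+\|A\|/\sigma)$. Summing the geometric series over $\sigma=2^s/\beta$ proves the claim. □

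Let $\mathcal K_t$ be the set of indices $k$ whose trials are completed and accepted within the first $t$ elementary steps. Put
$$\Upsilon_t=\sum_{k\in\mathcal K_t}\beta_k,\qquad\bar u_t=\frac1{\Upsilon_t}\sum_{k\in\mathcal K_t}\beta_k\tilde u^k.$$

**Theorem 5.2.** *Assume A1 and A2, with $L\ge\Lambda_0$, and let $\varepsilon_t$ be given by (1.5). There is a constant $C$, depending only on $\mu$, with the following property. Whenever $C\varepsilon_t\le\Lambda_0$, we have $\Upsilon_t\ge1/(C\varepsilon_t)$ and*
$$(\bar u_t-u)^\top F(u)\le C\Big(\frac L{t^2}+\frac{\sqrt{L\delta}+\|A\|}t\Big)\|u-u^0\|^2\qquad\forall u\in\Omega.\tag{5.1}$$

*Proof.* Consider the trials begun during the first $t$ elementary steps, and let $B$ be the sum of their step sizes. Let $\beta'$ be the step size of the last one. Among the others, let $B_a$ and $B_r$ be the sums over the accepted and the rejected trials, respectively.

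An acceptance increases the step size by $\beta$, and a rejection decreases it by $\beta/2$. Thus $\beta'=1/\Lambda_0+B_a-B_r/2$, and
$$B=B_a+B_r+\beta'\le3\Upsilon_t+2/\Lambda_0.\tag{5.2}$$

Call a trial *long* if $\beta\delta>c_0/2$, and *short* otherwise. By Lemma 4.1, a long trial satisfies
$$\sqrt{\beta\Lambda}=\beta\sqrt{\Lambda/\beta}\le\frac2{c_0}\sqrt{L\delta}\,\beta.$$

To treat the short trials, divide all trials into periods of constant $\Lambda$. By Theorem 3.4, a rejection that does not end its period has $\beta\delta>c_0$. Within a period, a long trial is therefore followed only by long trials. The short trials form an initial segment of the period, along which $\beta$ doubles. Each of their step sizes is at most $B$, so they contribute at most $4\sqrt{B\Lambda}$ to $\sum\sqrt{\beta\Lambda}$. Since $\Lambda$ doubles from one period to the next, all short trials together contribute at most $16\sqrt{2LB/c_0}$.

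Lemma 5.1 now gives
$$t\le C_2\Big(\sqrt{LB}+(\sqrt{L\delta}+\|A\|)B\Big).$$
One of the two terms on the right is at least $t/2$, so $1/B\le C_3\varepsilon_t$. If $4C_3\varepsilon_t\le\Lambda_0$, then $B\ge4/\Lambda_0$, and (5.2) yields
$$\Upsilon_t\ge\frac B6\ge\frac1{6C_3\varepsilon_t}.$$
Finally, sum (3.12) over $k\in\mathcal K_t$ and use $(\tilde u^k-u)^\top F(u)\le(\tilde u^k-u)^\top F(\tilde u^k)$. This gives
$$(\bar u_t-u)^\top F(u)\le\frac{\|u-u^0\|^2}{\omega\Upsilon_t}.$$
The theorem follows with $C=6C_3/\omega$. □

**Remark 5.3.** The condition $C\varepsilon_t\le\Lambda_0$ excludes only an initial phase. If $\Lambda_0=L\ge\|A\|$, it holds for all $t\ge3C$. There is no loss in assuming $L\ge\|A\|$, since replacing a smaller $L$ by $\|A\|$ multiplies $\varepsilon_t$ by at most $3$.

The two blocks can also be weighted. Given $D,Y>0$, replace $(y,A,b)$ by $(\lambda y,A/\lambda,b/\lambda)$ with $\lambda=D/Y$. This leaves $(\bar u_t-u)^\top F(u)$ unchanged. On the set $\|x-x^0\|\le D$, $\|y-y^0\|\le Y$, the bound (5.1) becomes
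$$O\Big(\frac{LD^2}{t^2}+\frac{\sqrt{L\delta}\,D^2}t+\frac{\|A\|DY}t\Big).$$

The same rate holds for the KKT residual $\operatorname{res}(u)=\operatorname{dist}(0,F(u)+N_\Omega(u))$, where $N_\Omega$ is the normal cone.

**Theorem 5.4.** *Assume A1–A3. Given a Lipschitz constant $L\ge\|A\|$ and a number $\sigma\in(0,L]$, one can compute, without knowing $\delta$, a point $\hat u\in\Omega$ with*
$$\operatorname{res}(\hat u)\le2\sigma\operatorname{dist}(u^0,\Omega^*),$$
*using one projection onto $\Omega$ and*
$$O\Big(\sqrt{\frac L\sigma}+\frac{\sqrt{L\delta}+\|A\|}\sigma\Big)\tag{5.3}$$
*elementary steps.*

*Proof.* We first construct a routine $\mathcal C'(\sigma',p,v)$ that satisfies (3.3) for every $\sigma'\le4L$, with no restriction involving $\delta$.

The mapping $g+\sigma'(\cdot-p)$ is monotone and $5L$-Lipschitz, with asymmetry $\delta$. Apply Algorithm 2.3 to $T_{\sigma',p}$, starting from $v$ with $\Lambda_0=5L$. Stop as soon as $\omega\sigma'\Upsilon_t\ge16$, and return $\bar u_t$. By (3.12) with $w=u(\sigma',p)$, strong monotonicity and convexity of the squared norm,
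$$\sigma'\Upsilon_t\|\bar u_t-u(\sigma',p)\|^2\le\omega^{-1}\|v-u(\sigma',p)\|^2.$$
So (3.3) holds. By Theorem 5.2, the cost of this routine is bounded by (5.3) with $\sigma'$ in place of $\sigma$.

Now run Procedure 2.2 from $u^0$, with $\beta=1/\sigma$, $\Lambda=L$ and $\mathcal C'$ in place of $\mathcal C$. Its parameters $2^s\sigma$ never exceed $4L$, and the costs sum to (5.3).

In the last step of the procedure, replace $\mathcal P(v,q)$ by the projection of $v-q$ onto $\Omega$, and call the result $\hat u$. The projection satisfies (2.4) with $\mu=0$. Hence the proof of Lemma 3.3 gives (3.9) without its last term. With $r_0=\|u^0-u(\sigma,u^0)\|=256d$, we obtain
$$(\hat u-w)^\top F(\hat u)\le\sigma\big(56d+\|\hat u-u^0\|\big)\|\hat u-w\|\le2\sigma r_0\|\hat u-w\|\qquad\forall w\in\Omega.$$
Thus $\hat u$ minimizes $w\mapsto w^\top F(\hat u)+2\sigma r_0\|w-\hat u\|$ over $\Omega$, and the optimality condition gives $\operatorname{res}(\hat u)\le2\sigma r_0$. Finally, $r_0\le\operatorname{dist}(u^0,\Omega^*)$ by (3.8). □

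## 6. Optimality of the rate

A term of order $\|A\|/t$ is known to be necessary for deterministic methods that access $A$ through matrix-vector products [15, 17]. We show that the other two terms in (1.5) are necessary already when $A=0$ and $b=0$, so that $F(u)=(f(x),0)$. The proof uses the classical resisting oracle [15, 16], with a nonsymmetric modification of Nesterov's tridiagonal matrix.

**Theorem 6.1.** *Let $t\ge1$ be an integer, $L,D>0$ and $0\le\delta\le L$. Put $\varepsilon=L/t^2+\sqrt{L\delta}/t$. There is a dimension $n$ for which the following holds with $x^0=(D,\dots,D)^\top$.*

*For every deterministic method that evaluates $f$ at most $t$ times and returns $\hat x\in\mathbb R^n_+$, there is an affine monotone $L$-Lipschitz mapping $f$, with asymmetry at most $\delta$ and with a zero $x^*$ satisfying $\|x^*-x^0\|=D/2$, such that*
$$\max_{\|x-x^0\|\le D}(\hat x-x)^\top f(x)\ge\frac{\varepsilon D^2}{20000},\qquad\operatorname{dist}\big(0,f(\hat x)+N_{\mathbb R^n_+}(\hat x)\big)\ge\frac{\varepsilon D}{1000}.$$

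Note that the ball $\|x-x^0\|\le D$ lies in $\mathbb R^n_+$.

*Proof.* *The symbol.* Put $\theta=\sqrt{\delta/L}$, $\rho=1-\theta$, $s=1/(2t+2)$ and $r=1-s$. Define
$$\psi(\zeta)=\frac L8\big(2-\zeta-\zeta^{-1}\big)-\frac\delta8\,\frac{1-\zeta}{1-\rho\zeta}.$$
Here and below, the term with coefficient $\delta/8$ is omitted if $\delta=0$. For $|\zeta|=1$ we have $2-\zeta-\zeta^{-1}=|1-\zeta|^2$ and, if $\delta>0$,
$$\Big|\frac{1-\zeta}{1-\rho\zeta}\Big|\le2,\qquad\operatorname{Re}\frac{1-\zeta}{1-\rho\zeta}=\frac{(1+\rho)|1-\zeta|^2}{2|1-\rho\zeta|^2}\le\frac{|1-\zeta|^2}{\theta^2}.$$
Hence, on the unit circle,
$$\operatorname{Re}\psi\ge0,\qquad|\operatorname{Im}\psi|\le\delta,\qquad|\psi|\le3L/4.\tag{6.1}$$
Let
$$\sigma=-\psi(r)=\frac L8\Big(\frac{s^2}r+\frac{\theta^2s}{1-\rho r}\Big).$$
Since $s\le1-\rho r\le\theta+s$ and $1/(4t)\le s\le1/4$,
$$\frac L4\ge\sigma\ge\frac{Ls}8\cdot\frac{s^2+\theta s+\theta^2}{s+\theta}\ge\frac{3L}{32}\,s(s+\theta)\ge\frac\varepsilon{200}.\tag{6.2}$$

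*The matrix.* On $\ell^2(\mathbb N)$, let $(Uz)_i=z_{i+1}$ and
$$M=\sigma\,\mathrm{Id}+\frac L8(2\,\mathrm{Id}-U-U^\top)-\frac\delta8(\mathrm{Id}-U)(\mathrm{Id}-\rho U)^{-1}.$$
This Toeplitz operator is the compression of a convolution on $\ell^2(\mathbb Z)$ with Fourier multiplier $\sigma+\psi$. By (6.1), (6.2) and Parseval's identity,
$$z^\top Mz\ge\sigma\|z\|^2,\qquad\|M\|\le L,\qquad\tfrac12\|M-M^\top\|\le\delta.\tag{6.3}$$
Every leading $k\times k$ section $M_k$ inherits these bounds. Also, if $e_1,e_2,\dots$ are the coordinate vectors,
$$Me_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}.\tag{6.4}$$

The vector $z^\circ=(r^i)_{i\ge1}$ satisfies $Uz^\circ=rz^\circ$ and $U^\top z^\circ=r^{-1}z^\circ-e_1$. Thus $Mz^\circ=(L/8)e_1$. Its coordinates beyond index $t+1$ have norm $r^{t+1}\|z^\circ\|\ge\|z^\circ\|/2$.

Let $\Pi_k$ denote truncation to the first $k$ coordinates. By (6.3),
$$\big\|(L/8)M_k^{-1}e_1-\Pi_kz^\circ\big\|\le\frac L\sigma\|z^\circ-\Pi_kz^\circ\|\longrightarrow0\qquad(k\to\infty).$$
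Taking $k$ large and rescaling, we obtain $z^*\in\mathbb R^k$ and $c>0$ with
$$M_kz^*=ce_1,\qquad\|z^*\|=\frac D2,\qquad\sum_{i>t+1}(z_i^*)^2\ge\frac{D^2}{25}.\tag{6.5}$$

*The resisting oracle.* Let $n=k+t+1$. For a matrix $Q=[Q_1,\dots,Q_k]\in\mathbb R^{n\times k}$ with orthonormal columns, define
$$f(x)=\sigma(x-x^0)+Q(M_k-\sigma\,\mathrm{Id})Q^\top(x-x^0)-cQ_1.$$
Its Jacobian is orthogonally similar to $M_k\oplus\sigma\,\mathrm{Id}$, so it satisfies (6.3). Its zero is $x^*=x^0+Qz^*$.

We may assume that the method makes exactly $t$ queries $x^1,\dots,x^t$. Fix $Q_1$. When $x^j$ is submitted, choose $Q_{j+1}$ orthogonal to the earlier columns and to $x^1-x^0,\dots,x^j-x^0$. After the output is produced, choose the remaining columns orthogonal to all the vectors $x^j-x^0$ and to $\hat x-x^0$. The dimension permits these choices.

The vector $Q^\top(x^j-x^0)$ is supported on the first $j$ coordinates. By (6.4), the answer $f(x^j)$ depends only on $Q_1,\dots,Q_{j+1}$, so all answers agree with the final $f$. By (6.5), $\|\hat x-x^*\|\ge D/5$.

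*The two bounds.* Let $x$ be the point of the segment $[x^*,\hat x]$ at distance $D/10$ from $x^*$. Then $\|x-x^0\|\le D$, and $\hat x-x=\lambda(x-x^*)$ with $\lambda\ge1$. Strong monotonicity gives
$$(\hat x-x)^\top f(x)\ge\sigma D^2/100.$$
For $v\in N_{\mathbb R^n_+}(\hat x)$, it also gives $(\hat x-x^*)^\top(f(\hat x)+v)\ge\sigma\|\hat x-x^*\|^2$, so $\|f(\hat x)+v\|\ge\sigma D/5$. Both claims now follow from (6.2). □

**Remark 6.2.** The mapping in this proof is the gradient of a convex quadratic plus a skew-symmetric linear map of norm at most $\delta$. With separate access to these two parts, the method of [7] would have the rate $O(L/t^2+\delta/t)$. Theorem 6.1 shows that $\delta$ must be replaced by $\sqrt{L\delta}$ when only their sum can be evaluated.

## 7. Conclusions

For monotone Lipschitz mappings, an accelerated prediction improves the rate of the LQP-SQP scheme from $(L+\|A\|)/t$ to $L/t^2+(\sqrt{L\delta}+\|A\|)/t$. The method keeps positive iterates, scalar subproblems and global convergence, and it adapts to both $L$ and $\delta$. Its dependence on these two quantities is optimal among deterministic methods in high dimension.

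The order of the bound is unchanged when $\delta$ or $\|A\|$ is comparable to $L$. The results are theoretical: the constants have not been optimized, and we report no numerical experiments.
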